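# Private Frequency Estimation in Linear Time via Prefix Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a private-coin scheme for $\varepsilon$-locally differentially private (LDP) frequency estimation whose server runs in time $O(n+(e^\varepsilon\log k)^{O(1)})$ for $n$ users and a universe of size $k$. ProjectiveGeometryResponse (Feldman, Nelson, Nguyen, and Talwar; 2022) takes time $O(n+ke^\varepsilon\log k)$, and its FFT implementation takes $O(n+k\log k)$. For constant $\varepsilon$ our messages have $\log_2\min\{k,\sqrt n\}+O(\log\log k)$ bits, which is optimal up to the additive term. These savings cost almost no accuracy. For any fixed $\delta>0$, the mean squared error is within a factor $1+\delta$ of the best that any private-coin scheme can achieve, provided $k/e^\varepsilon$ is large and $n\ge(e^\varepsilon+\varepsilon^{-2})\ln^6k$. The scheme searches a prefix tree with one-sided estimates and then estimates the surviving items in two tiers.

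## 1 Introduction

In federated analytics, a server learns statistics of data that stays on users' devices. In the frequency estimation problem, each of $n$ users holds an item of $[k]$ and sends one randomized message. The scheme is *$\varepsilon$-LDP* if changing a user's item changes the probability of each message by a factor of at most $e^\varepsilon$. It is *private-coin* if there is no interaction and no shared randomness.

The server outputs an estimate $\tilde x$ of the histogram $x$, as a list of nonzero entries. The utility loss, or MSE, is the maximum over inputs of $\frac1k\mathbb E\|\tilde x-x\|_2^2$. Write
$$v=\frac{4e^\varepsilon}{(e^\varepsilon-1)^2},\qquad \sigma^2=nv,\qquad \eta=\frac{n}{k\sigma}.$$
Our error bound involves the Donoho–Johnstone function $\beta\le1$, defined in Section 2. It tends to $1$ as $\eta\to\infty$, and it is asymptotic to $\eta\sqrt{2\ln(1/\eta)}$ as $\eta\to0$.

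| scheme | communication | utility loss | server time |
|---|---|---|---|
| ProjectiveGeometryResponse (PGR) [FNNT22] | $\lceil\log_2k\rceil$ | $\sigma^2$ | $n+ke^\varepsilon\log k$ |
| Difference set schemes [PNL24] | $\lceil\log_2k\rceil$ | $\sigma^2$ | $n+k\log k$ |
| Projected HadamardResponse, $\varepsilon\le1$ [Bas19] | $\log_2k+O(1)$ | $O(\sigma^2\min\{1,\eta\sqrt{\log k}\})$ | $n+k\log k$ |
| **This work** | $\log_2\min\{k,\frac n\sigma\}+O(\varepsilon+\log\log k)$ | $(1+\delta)\sigma^2\beta(\eta)$ | $n+(e^\varepsilon\log k)^{O(1)}$ |

*Table 1: Private-coin schemes. The first two rows omit $1+o(1)$ factors and need special values of $k$ and $\varepsilon$.*

Ye and Barg [YB17] showed that SubsetSelection has the optimal loss as $n\to\infty$. This loss is about $\sigma^2$ when $k\gg e^\varepsilon$. PGR [FNNT22] essentially matches it with short messages and a much faster server. Park, Nam, and Lee [PNL24] placed PGR among the block design schemes and observed that difference sets allow decoding by FFT. Pan [Pan26] attains the optimal variance exactly with $\log_2(\binom k2+1)$ bits. All of these schemes spend $\Omega(k)$ time to reconstruct the histogram and send at least $\log_2k$ bits, however large $k$ is compared with $n$.

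**Our main contributions.** We show that neither cost is needed, even for the optimal leading constant in the error.

**Theorem 1.1.** *For every $\delta>0$ there is a constant $C$ such that, whenever*
$$k\ge Ce^\varepsilon\qquad\text{and}\qquad n\ge(e^\varepsilon+\varepsilon^{-2})\ln^6k,\tag{1}$$
*there is a private-coin $\varepsilon$-LDP scheme, with the same randomizer for all users, that has*

1. *server time at most $C\big(n+\min\{e^{9\varepsilon}\ln^Ck,\ (k+e^{2\varepsilon})\ln k\}\big)$;*
2. *messages of at most $\min\{\log_2(n/\sigma)+6\varepsilon+C\ln\ln k,\ \log_2(k+e^{2\varepsilon})+C\}$ bits;*
3. *MSE at most $(1+\delta)\sigma^2\beta(\eta)$.*

Once $n\ge e^{9\varepsilon}\ln^Ck$, the server time is proportional to the time needed to read the messages. Section 5 shows that the message length is optimal up to an additive $O(\varepsilon+\log\log k)$. Appendix A shows that no private-coin scheme has MSE below $(1-\delta)\sigma^2\beta(\eta)$, even with unlimited time and communication.

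For example, let $\varepsilon$ be constant and $k=n^2$. PGR uses about $2\log_2n$ bits and $O(n^2\log n)$ time. Our scheme uses $(\frac12+o(1))\log_2n$ bits and $O(n)$ time, and its error is polynomially smaller.

The result has limitations. The estimator is biased, and the constants are large. The fast scheme also uses a hard-wired table, which we obtain by random sampling. With high probability one sample works for *all* inputs, and privacy holds for every table. Each user of that scheme evaluates one polynomial of degree $(n/\sigma)\log^{O(1)}k$.

### 1.1 Related Work

Prefix-tree search with overestimating counters goes back at least to the Count-Min sketch [CM05]. TreeHist [BNST17] and the prefix extending method [WLJ21] use prefix search under local privacy. The protocols of [BNST17] have server time $\tilde O(n)$, but they use public randomness and lose at least constant factors in the error. Our use of expanders follows the sparse recovery literature [BGIKS08]. Our base randomizer is a variant of local hashing [WBLJ17] and PI-RAPPOR [FT21], and our last stage is a subsampled form of HadamardResponse [ASZ19].

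Bassily [Bas19] proved that nonlinear post-processing reduces the error when $k$ is large. Canonne and Gentle [CG25] analyzed the $\ell_\infty$ error of PGR. Our shrinkage rules and two-point priors come from Donoho and Johnstone [DJ94]. Acharya and Sun [AS19] showed that optimal private-coin heavy hitter protocols need $\Omega(\log\min\{n,k\})$ bits, and Section 5 uses an indistinguishability argument of the same kind. Appendix A builds on the local asymptotic approach of [YB17].

## 2 Preliminaries

We count unit-cost arithmetic operations on a RAM with $O(\log(nk))$-bit words. Unmarked norms are Euclidean, and $z_S$ is the restriction of $z$ to $S$.

Fix $\gamma\in(0,1/100]$, a small multiple of $\delta$. The notation $O(\gamma)$ hides an absolute constant, while $O_\gamma$ allows dependence on $\gamma$. We assume (1) throughout, and $o(1)$ tends to zero uniformly as $k/e^\varepsilon\to\infty$ with $\gamma$ fixed.

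Put $\Lambda=\ln k$ and $L=\ln(1/\eta)$. Since $4e^{-\varepsilon}\le v\le4\varepsilon^{-2}$ and $ve^{2\varepsilon}=O(e^\varepsilon+\varepsilon^{-2})$,
$$\sigma\ge\Lambda^3,\qquad \tfrac12\Lambda^3\le \frac n\sigma\le\tfrac12\sqrt{ne^\varepsilon},\qquad \frac{\sigma e^\varepsilon}{n}=O(\Lambda^{-3}),\qquad L\le\Lambda.\tag{2}$$

Let $W$ be a sum of independent centered variables, each bounded by $o(1/|t|)$. Taylor expansion gives
$$\ln\mathbb Ee^{tW}\le(1+o(1))\,t^2\operatorname{Var}(W)/2.\tag{3}$$

Let $G$ be standard normal. For a distribution $F$ on $[0,\infty)$, let $\mathrm{mmse}(F)$ be the least mean squared error in estimating $\theta\sim F$ from $\theta+G$. Define $\beta(\eta)$ as the supremum of $\mathrm{mmse}(F)$ over $F$ with mean at most $\eta$. The following properties are standard in the theory of [DJ94].

**Lemma 2.1.**

1. *$\beta$ is concave and nondecreasing, $\beta(0)=0$, and $(1+\pi^2/\eta^2)^{-1}\le\beta(\eta)\le1$.*
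2. *$\beta(\eta)\sim\eta\sqrt{2L}$ as $\eta\to0$.*
3. *For each $\eta>0$ there is a continuous, piecewise linear, compactly supported $\psi$ with $\mathbb E(G+\psi(\theta+G))^2\le(1+\gamma)\beta(\eta)$ for all $F$ of mean at most $\eta$.*
4. *The supremum defining $\beta(\eta)$ may be restricted to finitely supported $F$ of mean less than $\eta$.*

*Proof.* (1) The mmse is an infimum of linear functions of $F$, which gives concavity. The identity estimator gives $\beta\le1$. The lower bound is the van Trees inequality for the density proportional to $\sin^2(\pi\theta/2\eta)$ on $[0,2\eta]$.

(2) We have $(\theta+W-\tau)_+-\theta=\max\{W-\tau,-\theta\}$ and $u_+^2\le e^{tu}/t^2$. So for centered $W$ and $\tau,t>0$,
$$\mathbb E\big((\theta+W-\tau)_+-\theta\big)^2\le\tau\theta+\begin{cases}\operatorname{Var}W&\theta\ge\tau,\\ t^{-2}\,\mathbb Ee^{t(W-\tau)}&0\le\theta<\tau.\end{cases}\tag{4}$$
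Taking $W=G$ and $t=\tau=\sqrt{2L}$ gives $\beta(\eta)\le\eta(\tau+\tau^{-1}+\tau^{-2})$.

For the lower bound, let $\theta=\mu$ with probability $\rho$ and $\theta=0$ otherwise. In any experiment with likelihood ratio $\mathcal L$, the expected posterior variance is
$$\rho\mu^2\,\mathbb E_{\theta=\mu}\Big[\frac{1-\rho}{1-\rho+\rho\mathcal L}\Big].\tag{5}$$
Take $\mu=(1-\gamma)\sqrt{2L}$ and $\rho=\eta/\mu$. Under $\theta=\mu$ we have $\ln\mathcal L\sim N(\mu^2/2,\mu^2)$, so $\rho\mathcal L\to0$ in probability. Thus (5) is asymptotic to $\eta\mu$, and $\gamma$ is arbitrary.

(3) The admissible $F$ form a weakly compact convex set. The risk is continuous and linear in $F$, and convex in $\psi$. For fixed $F$, its infimum over $\psi$ is $\mathrm{mmse}(F)$, because these $\psi$ are dense in $L^2$ of the law of $\theta+G$. The minimax theorem gives the claim.

(4) We have $\mathrm{mmse}(F)=\int(m_2-m_1^2/m_0)\,dy$, where $m_r(y)=\int\theta^r\phi(y-\theta)\,dF$ and $\phi$ is the normal density. By Fatou's lemma this is weakly lower semicontinuous in $F$. Now shrink $\theta$ slightly and round it down to a large, fine, finite grid. ∎

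We also use the restricted isometry property of subsampled Walsh matrices. Write $\chi_\omega(u)=(-1)^{\langle\omega,u\rangle}$.

**Fact 2.2** ([FR13, Theorem 12.31]). *Let $0<\kappa_0<1$, and let $\Omega$ be a multiset of at least $C_0\kappa_0^{-2}s\ln^4N$ independent uniform elements of $\mathbb F_2^{\log_2N}$, where $C_0$ is an absolute constant. Put $\Psi_{u,u'}=|\Omega|^{-1}\sum_{\omega\in\Omega}\chi_\omega(u)\chi_\omega(u')$. With probability at least $1-N^{-\ln^3N}$, every principal submatrix of $\Psi-\mathrm{Id}$ of order at most $s$ has operator norm at most $\kappa_0$.*

## 3 BucketResponse description and analysis

BucketResponse (BR) has nearly the variance of PGR without arithmetic conditions on the parameters. We use it directly when $k$ is small, and as a subroutine otherwise.

Let $q=2^t$ be the least power of two with $q\ge(e^\varepsilon+1)/\gamma$. Set $p=\lfloor q/(e^\varepsilon+1)\rfloor/q$ and $c=\max\{1,\lfloor\gamma/p\rfloor\}$. Then
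$$\frac{1-\gamma}{e^\varepsilon+1}\le p\le\frac1{e^\varepsilon+1},\qquad cp\le\max\{p,\gamma\}\le\frac12,\qquad \frac qc\le\frac4{\gamma^2}.$$
Fix disjoint sets $B_1,\dots,B_c\subset\mathbb F_2^t$ of size $pq$.

For a universe of size $m$, let $\mathbb F$ be the smallest binary field with at least $\max\{m/c,q\}$ elements. Let $\mathrm{pr}:\mathbb F\to\mathbb F_2^t$ be a surjective linear map. Name the items by distinct pairs $(g,u)\in\mathbb F\times[c]$, and call $g$ the item's *group*.

A user holding $(g,u)$ picks $a\in\mathbb F$ uniformly and sends $(a,\mathrm{pr}(ag)+\xi)$. Here $\xi$ takes each value in $B_u$ with probability $e^\varepsilon/(qZ)$ and each other value with probability $1/(qZ)$, where $Z=1+p(e^\varepsilon-1)$. This randomizer is $\varepsilon$-LDP.

Put $\alpha=Z/(p(e^\varepsilon-1))$. Let $\varphi_u$ equal $\alpha$ on $B_u$, zero on the other sets $B_{u'}$, and $-\alpha p/(1-cp)$ elsewhere. A message $(a,z)$ contributes
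$$X(j)=\varphi_u(z+\mathrm{pr}(ag))$$
to item $j=(g,u)$. The *raw estimate* $\hat x_j$ is the sum of these contributions.

**Lemma 3.1.** *Let $V=\alpha^2p\,(1+p/(1-cp))$.*

1. *For a user holding $d$, we have $|X(j)|\le\alpha$, $\mathbb EX(j)=\mathbf 1[d=j]$, and $\mathbb EX(j)^2\le V+\alpha\mathbf 1[d=j]$. If $d$ and $j$ are in different groups, then $\mathbb EX(j)^2=V$.*
2. *We have $v\le V\le(1+4\gamma)v$ and $\alpha\le3e^\varepsilon/(e^\varepsilon-1)$. Hence $\alpha\le e^\varepsilon v$ and $\alpha=O(\sigma\Lambda^{-3})$.*
3. *There are $N=O_\gamma(m+e^{2\varepsilon})$ possible messages. All raw estimates can be computed from the message counts in time $O(N\log N)$.*

*Proof.* (1) Under the uniform distribution, $\varphi_u$ has mean $0$ and second moment $V$. If the groups differ, the argument of $\varphi_u$ is uniform. If they agree, the argument is $\xi$. The first two moments are then $0$ and $V/Z$ for $d\ne j$, and $1$ and $V/Z+\alpha$ for $d=j$.

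(2) By the AM–GM inequality, $Z^2\ge4e^\varepsilon p(1-p)$. Thus $V\ge\alpha^2p/(1-p)\ge v$. In the other direction, we have $1-cp\ge(1-2\gamma)(1-p)$ and $Z\le2e^\varepsilon/(e^\varepsilon+1)$. These give the bound on $\alpha$, and
$$V\le\frac{\alpha^2p}{1-cp}\le\frac{v}{(1-\gamma)(1-2\gamma)}\le(1+4\gamma)v.$$

(3) The number of messages is $|\mathbb F|q\le2mq/c+2q^2$. Let $n_g(z')$ count the messages with $z+\mathrm{pr}(ag)=z'$. The Fourier coefficient of $n_g$ at $\omega$ equals the Fourier coefficient of the message counts at the linear functional
$$(a,z)\mapsto\langle\omega,z+\mathrm{pr}(ag)\rangle.$$
One Walsh–Hadamard transform computes all of these. The $a$-part of the functional is bilinear in $(\omega,g)$, so the indices can be tabulated in $O(N)$ time. An inverse transform for each $g$ gives $n_g$, and the $c$ estimates of that group follow in $O(q)$ time. ∎

**Theorem 3.2.** *BR on $[k]$, followed by a coordinatewise shrinkage rule, has MSE at most $(1+O(\gamma))\sigma^2\beta(\eta)$ and server time $O_\gamma(n+(k+e^{2\varepsilon})\Lambda)$.*

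*Proof.* Let $W_j=\hat x_j-x_j$, and let $\eta_0$ be a sufficiently small constant depending on $\gamma$.

Suppose first that $\eta<\eta_0$. Output $(\hat x_j-\tau)_+$, where $s=(1+3\gamma)\sigma$ and $\tau=s\sqrt{2L}$. We have $\operatorname{Var}W_j\le(1+4\gamma)\sigma^2+\alpha x_j$. For $x_j<\tau$, (3) at $t=\tau/s^2$ gives $\mathbb Ee^{t(W_j-\tau)}\le e^{-L}$. Summing (4) over $j$, the total squared error is at most
$$n\Big(\tau+\frac{s^2}\tau+\alpha\Big)+\frac{ks^2\eta}{2L}=(1+O(\gamma))\,k\sigma^2\eta\sqrt{2L}.$$
Lemma 2.1(2) finishes this case.

Suppose now that $\eta\ge\eta_0$. By Lemma 2.1(1,3), some $\psi$ has Gaussian risk at most $(1+O(\gamma))\beta(\eta)$ for all priors of mean at most $\eta$. Finitely many $\psi$ suffice: round $\eta$ up to a power of $1+\gamma$, and take $\psi=0$ once $\beta(\eta)\ge1-\gamma$. With $s^2=nV$, output $\hat x_j+s\psi(\hat x_j/s)$.

By Lemma 3.1,
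$$\frac1k\sum_j|\operatorname{Var}W_j-s^2|\le\frac{n(cV+\alpha)}k=o(s^2),$$
and the summands of $W_j/s$ are bounded by $o(1)$. The central limit theorem and convergence of second moments therefore give couplings with standard normals $G_j$ such that $\frac1k\sum_j\mathbb E(W_j/s-G_j)^2=o(1)$.

Since $\psi$ is $O_\gamma(1)$-Lipschitz, replacing $W_j$ by $sG_j$ changes the root MSE by $o(s)$. The empirical distribution of the numbers $x_j/s$ has mean at most $\eta$, so the Gaussian bound applies. ∎

## 4 PrefixSearchResponse: reconstruction in linear time

Let $B=(n/\sigma)e^{4\varepsilon}\Lambda^{C_1}$, where $C_1\ge10\gamma^{-3}$ is sufficiently large in terms of $\gamma$. We use PrefixSearchResponse (PSR) when $k\ge B$. Then $L\ge C_1\ln\Lambda$. Put $\lambda=\sigma\sqrt{2L}$. By Lemma 2.1(2), our goal is a total squared error of $(1+O(\gamma))n\lambda$.

The server first finds a list of $T=\Theta_\gamma(n/\lambda)$ items by an $R$-stage prefix search. Dividing the users among the stages multiplies the variance by $R$. It also divides the logarithm of the branching factor by $R$, so the detection threshold stays near $\lambda$.

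The server then estimates the listed items. A sparse sketch is fast but can badly overestimate a few of them. A dense sketch is accurate but too slow to apply to all of them. A badly overestimated item has a large estimate, so we apply the dense sketch only to the largest estimates.

### 4.1 The randomizer

Let $T$ be the least power of two with $T\ge n/(\gamma\lambda)$. By (2), $T\le2n/(\gamma\lambda)$. Set
$$b=\lceil4\gamma^{-2}\ln\Lambda\rceil,\qquad R=\Big\lceil\frac{\log_2(k/T)}b\Big\rceil,\qquad K=2^bT,$$
$$P=e^\varepsilon\Lambda^8,\qquad T_0=\lceil T/P\rceil,\qquad \kappa=\frac1{P^2\Lambda},\qquad D=\lceil8\Lambda/\kappa\rceil.$$
Let $m$ be the least power of two with $m\ge8K/\kappa$. Since $k/T\le\sqrt{2L}/\eta$ and $b\le\gamma L/2$,
$$1\le R\le\Lambda,\qquad Rb\ln2\le(1+\gamma)L.\tag{6}$$

Write items as binary strings of length $\log_2T+Rb$. There are at most $k^2$ such strings, and unused ones have count zero. A *node* at level $\ell$ is a prefix of length $\log_2T+\ell b$, and the nodes at level $R$ are the *leaves*. Let $x_I$ be the number of users whose item extends node $I$. Within each level, we identify nodes with elements of $[k^2]$.

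The hard-wired table has two parts. The first consists of functions $h_1,\dots,h_D:[k^2]\to[m]$. Each is an independent random polynomial of degree less than $2K$ over a binary field of size $k^{O(1)}$, with its value truncated to $\log_2m$ bits. The *cells* of a node $u$ are the $D$ pairs $(r,h_r(u))$.

**Claim 4.1.** *With probability at least $1-2k^{-2}$, every set $U\subseteq[k^2]$ with $|U|\le2K$ has at least $(1-\kappa)D|U|$ distinct cells.*

*Proof.* Reveal the $D|U|$ hash values one at a time. Each repeats an earlier cell with conditional probability at most $2K/m\le\kappa/4$. The number $J$ of repeats thus satisfies $\mathbb Ee^J\le e^{\kappa D|U|/2}$. Hence $\Pr(J>\kappa D|U|)\le k^{-4|U|}$. Now take a union bound over $U$. ∎

The second part is a multiset $\Omega$ of size $O(T\Lambda^5)$ satisfying Fact 2.2 on the leaves, with $s=2T_0$ and $\kappa_0=\sqrt{T_0/(T\Lambda)}$. We fix a table with both properties. **All probabilities below are over the users' private coins only.**

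Each user picks one stage, independently of its item, and reports that stage together with the following message.

- **Search stage $\ell\in[R]$**, with probability $(1-2\gamma)/R$ each. Pick $r\in[D]$ uniformly. Send $r$ and the BR message for $h_r(I)\in[m]$, where $I$ is the item's level-$\ell$ prefix.
- **Light stage**, with probability $\gamma$. Do the same with the whole item.
- **Heavy stage**, with probability $\gamma$. Pick a uniform element $\omega$ of $\Omega$. Send its index and the sign $\chi_\omega(d)$ of the item $d$, flipped with probability $1/(e^\varepsilon+1)$.

This is an input-independent mixture of $\varepsilon$-LDP randomizers, so it is $\varepsilon$-LDP.

### 4.2 Reconstruction

Consider a search stage or the light stage, and let $w$ be its probability. To estimate a set $S$ of at most $K$ nodes, the server first allocates to each $I\in S$ exactly $D'=\lceil(1-2\kappa)D\rceil$ of its cells, with no cell allocated twice.

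The allocation is greedy. By Claim 4.1, every nonempty $U\subseteq S$ has at least $(1-2\kappa)D|U|$ cells that belong to only one of its nodes. So some node has $D'$ unshared cells. Allocate these, remove the node, and repeat. Maintaining counters for cells and nodes gives time $O(D(K+m))$.

For each $r$, the server decodes BR on the messages of this stage that carry $r$. This gives a raw estimate for every cell. Put $g=D/(wD')$. The estimate $Y_I$ is $g$ times the sum of the raw estimates of the cells allocated to $I$.

The full algorithm is as follows.

1. Keep all $T$ nodes of level $0$. For $\ell=1,\dots,R$, use stage $\ell$ to estimate the $K$ children of the kept nodes. Keep the $T$ children with the largest estimates and drop the others. Let $S$ be the final set of leaves.
2. Compute $Y_j$ for $j\in S$ from the light stage. Let $H$ consist of the $T_0$ leaves with the largest $Y_j$.
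3. From the heavy-stage messages $(\omega_i,\zeta_i)$, compute
$$Y'_j=\frac{e^\varepsilon+1}{\gamma(e^\varepsilon-1)}\sum_i\zeta_i\chi_{\omega_i}(j)\qquad(j\in H).$$
Let $\Delta$ consist of the rows of $\Psi-\mathrm{Id}$ indexed by $H$. Starting from $z=0$, repeat $z\leftarrow Y'-\Delta z$ for $\lceil\Lambda\rceil$ steps, with $z$ supported on $H$.
4. Output $z$ on $H$, $Y$ on $S\setminus H$, and zero elsewhere. Clip all values to $[0,n]$ and discard unused strings.

### 4.3 Error and running time

For a stage of probability $w$, let $y_I$ be $1/w$ times the number of its users whose item extends $I$. Let $\mathcal G$ be the event that, in every stage, $\|y\|_1\le(1+\gamma)n$ and $y_I\ge(1-\gamma)x_I$ for all nodes with $x_I\ge\lambda$.

We have $wn\ge w\lambda=\Omega_\gamma(\Lambda^2)$, so Chernoff bounds give $\Pr(\mathcal G^c)=e^{-\Omega_\gamma(\Lambda^2)}$. The squared error is always at most $(T+1)n^2\le k^2n\lambda$. Thus $\mathcal G^c$ contributes $o(n\lambda)$ to its expectation. From now on, all expectations include the indicator of $\mathcal G$.

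**Lemma 4.2.** *Consider a search stage or the light stage. Condition on all stage choices, assumed to lie in $\mathcal G$, and on the messages of earlier stages. Then $Y_I=\mu_I+W_I$, where*
$$\mu_I\ge y_I,\qquad \sum_I\mu_I\le\frac D{D'}\|y\|_1,\qquad \operatorname{Var}W_I\le g(V\|y\|_1+\alpha\mu_I),$$
*and $W_I$ is a sum of independent centered variables bounded by $2g\alpha$. In the light stage,*
$$\sum_{j\in S}(\mu_j-y_j)\le8\kappa n+\sqrt{8\kappa T}\,\|y_{S^c}\|.\tag{7}$$

*Proof.* The conditioning fixes the queried nodes and their allocation. Let $M_{I,u}$ be $1/D'$ times the number of cells of $u$ allocated to $I$. By Lemma 3.1, $\mu=My$. The matrix $M$ is nonnegative, has $M_{I,I}=1$, and has column sums at most $D/D'$. This proves the first two claims.

A user in node $u$ contributes to $Y_I$ a term bounded by $g\alpha$, with second moment at most $g^2(D'/D)(V+\alpha M_{I,u})$. There are $wy_u$ such users. Summing over $u$ gives the variance bound.

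For (7), let $c_u=\sum_{j\in S\setminus\{u\}}M_{j,u}\le2$. The left side of (7) is $\sum_uc_uy_u$. For $u\in S$, we have $c_u\le(D-D')/D'\le4\kappa$.

Let $U$ consist of the $T$ leaves outside $S$ with the largest $c_u$. By Claim 4.1 for $S\cup U$, at most $2\kappa DT$ cells of nodes in $U$, counted with multiplicity, are cells of $S$. Hence $\sum_{u\in U}c_u\le4\kappa T$. It follows that $\sum_{u\in U}c_u^2\le8\kappa T$, and that $c_u\le4\kappa$ for all $u\notin U$. Cauchy–Schwarz on $U$ now gives (7). ∎

**Lemma 4.3.** $\mathbb E\|x_{S^c}\|^2\le(1+O(\gamma))n\lambda$.

*Proof.* Fix a search stage $\ell$, condition as in Lemma 4.2, and put $s=(1+4\gamma)\sigma\sqrt R$. For $|t|\le2\lambda/s^2$, we have $|t|g\alpha=O(\alpha\lambda/\sigma^2)=o(1)$. By (3) and Lemma 4.2,
$$\ln\mathbb Ee^{tW_I}\le t^2s^2/2+\gamma|t|\mu_I.\tag{8}$$

We first bound the smallest kept estimate $\theta_\ell$. Let $\lambda_1=s\sqrt{2(1+\gamma)b\ln2}$, which is at most $(1+6\gamma)\lambda$ by (6). Define
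$$\Xi_\ell=\frac1T\sum_I(W_I-\gamma\mu_I-\lambda_1)_+,$$
where $I$ ranges over the queried nodes. Using $u_+\le e^{tu}/t$ and (8) at $t=\lambda_1/s^2$,
$$\mathbb E\,\Xi_\ell\le2^b\cdot\frac{s^2}{\lambda_1}\cdot2^{-(1+\gamma)b}\le2\lambda\Lambda^{-2}.$$
Since $\theta_\ell$ is at most the average kept estimate,
$$\theta_\ell\le2n/T+\lambda_1+\Xi_\ell\le(1+8\gamma)\lambda+\Xi_\ell.$$

Call a queried node *unlucky* if $x_I\ge\lambda$ and $W_I<-\gamma\mu_I-\gamma x_I$. By (6), $\lambda^2/s^2\ge b$. So (8) at $t=-\gamma\lambda/s^2$ shows that a node with $x_I\ge\lambda$ is unlucky with probability at most
$$e^{-\gamma^2\lambda x_I/(2s^2)}\le\Lambda^{-2x_I/\lambda}\le\Lambda^{-2}\lambda/x_I.$$
The expected sum of $x_I^2$ over the unlucky nodes of this stage is therefore at most $n\lambda\Lambda^{-2}$.

Any other dropped node has either $x_I<\lambda$ or $(1-3\gamma)x_I\le Y_I\le\theta_\ell$. The nodes dropped over all stages partition the leaves outside $S$, so their counts sum to at most $n$. Hence
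$$\|x_{S^c}\|^2\le\sum_{I\text{ dropped}}x_I^2\le\frac{n}{1-3\gamma}\Big((1+8\gamma)\lambda+\sum_\ell\Xi_\ell\Big)+\sum_{I\text{ unlucky}}x_I^2.$$
Take expectations and use $R\le\Lambda$. ∎

**Lemma 4.4.** $\mathbb E\|(\tilde x-x)_S\|^2=o(n\lambda)$.

*Proof.* Clipping cannot increase the error, so we ignore it. Let $y$ and $y'$ be the rescaled histograms of the light and heavy stages. Both have expected squared distance at most $n/\gamma=o(n\lambda)$ from $x$. It suffices to compare $Y$ with $y$ on $S\setminus H$, and $z$ with $y'$ on $H$. Lemma 4.3 also gives $\mathbb E\|y_{S^c}\|^2=O(n\lambda)$.

*Leaves in $S\setminus H$.* Condition as in Lemma 4.2. Since $L\to\infty$,
$$\mathbb E\|W\|^2=O_\gamma(T\sigma^2+\alpha n)=o(n\lambda).$$
Let $\vartheta=(\|\mu\|_1+\|W\|_1)/T_0$. Its conditional mean is at most $3n/T_0$, because $\|W\|_1\le\sqrt T\|W\|$. Every $j\in S\setminus H$ has $Y_j\le\vartheta$.

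For such a $j$, write $e_j=Y_j-y_j=(\mu_j-y_j)+W_j$, and recall that $\mu_j\ge y_j$. If $|e_j|>2|W_j|$, then $0<e_j\le\min\{\vartheta,2(\mu_j-y_j)\}$. So in all cases
$$e_j^2\le4W_j^2+2\vartheta(\mu_j-y_j).$$
Sum over $j$, apply (7), and remove the conditioning. Using $T_0\ge T/P$ and $\kappa=1/(P^2\Lambda)$,
$$\mathbb E\|e_{S\setminus H}\|^2\le o(n\lambda)+O\Big(\frac{nP}T\big(\kappa n+\sqrt{\kappa Tn\lambda}\big)\Big)=o(n\lambda).$$

*Leaves in $H$.* For $j\in S\setminus H$, we have $y_j\le\vartheta+|W_j|$, and hence $y_j^2\le2\vartheta y_j+W_j^2$. Together with the bounds above, this gives
$$\mathbb E\|y'_{H^c}\|^2=O(n^2/T_0+n\lambda)=O_\gamma(n^2/T_0).$$

By Fact 2.2, $\|\Delta u\|\le\kappa_0\|u\|$ whenever $u$ has at most $T_0$ nonzero entries. Splitting a general $u$ into blocks of $T_0$ entries, in decreasing order of magnitude, gives
$$\|\Delta u\|\le\kappa_0\big(\|u\|+\|u\|_1/\sqrt{T_0}\big).$$
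Therefore $\mathbb E\|\Delta y'_{H^c}\|^2=O_\gamma(n^2/(T\Lambda))=o(n\lambda)$.

Given the stage choices and $H$, we have $Y'=y'_H+\Delta y'+W'$ with $W'$ centered. Since $(\frac{e^\varepsilon+1}{e^\varepsilon-1})^2\le ve^\varepsilon$, (2) gives
$$\mathbb E\|W'\|^2\le\frac{T_0\sigma^2e^\varepsilon}{\gamma^2}\le\frac{T\sigma^2+\sigma^2e^\varepsilon}{\gamma^2}=o(n\lambda).$$

One iteration replaces the error $f=z-y'_H$ by $W'+\Delta y'_{H^c}-\Delta f$. Since $\kappa_0\le\Lambda^{-1/2}$, the final error satisfies
$$\|f\|\le2\|W'\|+2\|\Delta y'_{H^c}\|+2n/k.$$
Finally, $n/k\le\sigma=o(\sqrt{n\lambda})$. ∎

**Theorem 4.5.** *If $k\ge B$, then PSR has MSE at most $(1+O(\gamma))\sigma^2\beta(\eta)$, at most $B$ possible messages, and server time $O_\gamma(n+B)$.*

*Proof.* The error bound follows from Lemmas 4.3, 4.4 and 2.1(2), since $n\lambda/k=\sigma^2\eta\sqrt{2L}$.

The number of messages is
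$$(R+1)D\cdot O_\gamma(m+e^{2\varepsilon})+2|\Omega|\le Te^{4\varepsilon}\Lambda^{O_\gamma(1)}.$$
The exponent does not depend on $C_1$, so this is at most $B$ for large $C_1$.

Counting the messages takes $O(n+B)$ time. The BR decodings, allocations and sorting take $Te^{4\varepsilon}\Lambda^{O_\gamma(1)}$ time. The same bound covers hashing, because fast multipoint evaluation computes $K$ values of one $h_r$ in time $K\Lambda^{O(1)}$.

In step 3, multiply by $\Psi$ through its factorization into two Walsh submatrices. Each iteration then takes $O(T_0|\Omega|\Lambda)$ time, as does computing $Y'$ from the counts. The total is
$$O(T_0T\Lambda^7)=O(T^2e^{-\varepsilon}+T\Lambda^7).$$
By (2), $T^2\le ne^\varepsilon/\gamma^2$, so this is $O_\gamma(n+B)$. ∎

*Proof of Theorem 1.1.* Use PSR if $k\ge B$, and BR otherwise. Since $e^{2\varepsilon}\le B$, in both cases there are $O_\gamma(N)$ possible messages, where $N=\min\{B,k+e^{2\varepsilon}\}$. The server time is $O_\gamma(n+N\Lambda)$. By (2),
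$$B\Lambda\le\sqrt n\,e^{4.5\varepsilon}\Lambda^{C_1+1}\le n+e^{9\varepsilon}\Lambda^{2C_1+2}.$$
Also, $4\log_2e<6$. Choose $\gamma$ small in terms of $\delta$, and then $C$ large. ∎

In both schemes, only the final symbol of a message depends on the item. With public coins the rest need not be sent, and the communication falls to $\varepsilon\log_2e+O_\delta(1)$ bits.

## 5 A lower bound on communication

**Proposition 5.1.** *Consider a private-coin scheme in which each user has at most $N\le k/2$ possible messages. The users may run different randomizers. On some input,*
$$\mathbb E\|\tilde x-x\|^2\ge\frac{n^2}{64N\ln(16N)}.$$

*Proof.* Use only $M=2N$ items. The randomizer of user $i$ is a linear map $\mathbb R^M\to\mathbb R^N$. Its kernel has dimension at least $M/2$ and consists of vectors whose entries sum to zero. Let $\Pi_i$ be the orthogonal projection onto this kernel.

Let $\xi$ be a uniform sign vector and $A=\sqrt{2\ln(8M)}$. Put $z_i=\Pi_i\xi/A$ if $\|\Pi_i\xi\|_\infty\le A$, and $z_i=0$ otherwise. By Hoeffding's inequality, the second case has probability at most $1/4$. The quantity $\langle\xi,\Pi_i\xi\rangle$ lies in $[0,M]$ and has mean at least $M/2$. Thus $\mathbb E\langle\xi,z_i\rangle\ge M/(4A)$, and we can fix $\xi$ so that $\|\sum_iz_i\|\ge n\sqrt M/(4A)$.

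Let every user $i$ independently draw an item from $(\mathbf 1+z_i)/M$, or let every user draw from $(\mathbf 1-z_i)/M$. The messages have the same law in both cases, but the mean histograms are at distance at least $n/(2A\sqrt M)$. In one of the cases, $\|\mathbb E(\tilde x-x)\|\ge n/(4A\sqrt M)$. Squaring and applying Jensen's inequality proves the claim. ∎

By (2) and Lemma 2.1, $\beta(\eta)\le\eta k\beta(1/k)=O(\eta\sqrt\Lambda)$. A scheme with MSE $O(\sigma^2\beta(\eta))$ thus has total squared error $O(n\sigma\sqrt\Lambda)$. By Proposition 5.1, it needs $\log_2\min\{k,n/\sigma\}-O(\log\log k)$ bits.

## Appendix A: Unlimited time and communication do not reduce the error

The proof of Theorem 1.1 does not use this appendix. It shows that the error in that theorem is the right benchmark.

**Proposition A.1.** *Under (1), every private-coin $\varepsilon$-LDP scheme has MSE at least $(1-O(\gamma)-o(1))\sigma^2\beta(\eta)$. The users may run different randomizers.*

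*Proof.* We construct a prior adapted to the scheme and bound its Bayes risk one coordinate at a time.

*Information bound.* Let $Q_i(\cdot|j)$ be the randomizer of user $i$. For a distribution $\pi$ on $[k]$, let $Q_i(\cdot|\pi)$ be the corresponding mixture, and put
$$I_j(\pi)=\sum_i\chi^2\big(Q_i(\cdot|j)\,\|\,Q_i(\cdot|\pi)\big).$$
Fix a user and a message. Let $q_j$ be the density of that message under item $j$, and put $a=\min_jq_j$ and $\bar q=\sum_j\pi_jq_j$. Privacy gives $q_j\in[a,e^\varepsilon a]$, so
$$\operatorname{Var}_{j\sim\pi}(q_j)\le(e^\varepsilon a-\bar q)(\bar q-a)\le\min\{\bar q^2/v,\ e^\varepsilon a\bar q\}.\tag{9}$$
Divide by $\bar q$, integrate over messages, and sum over users. With $s_*=\sigma/n$, this gives $\sum_j\pi_jI_j(\pi)\le s_*^{-2}$.

*Choosing scales.* Put $s_j=(I_j(\pi)+\gamma s_*^{-2})^{-1/2}$, which is continuous in $\pi$. By Brouwer's theorem we can choose $\pi$ with $\pi_j=s_j/(k\bar s)$, where $\bar s$ is the average of the $s_j$. Then
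$$\frac{1+\gamma}{s_*^2}\ge\sum_j\frac{\pi_j}{s_j^2}=\frac1{k\bar s}\sum_j\frac1{s_j}\ge\frac1{\bar s^2}.$$
Thus $\bar s\ge s_*/\sqrt{1+\gamma}$, and by definition $s_j\le s_*/\sqrt\gamma$. Let $\eta'=1/(k\bar s)$, so that $\pi_j=s_j\eta'=O_\gamma(1/k)$. It suffices to treat sequences of parameters along which $\eta'$ converges in $[0,\infty]$.

*The prior.* We define a distribution $F$ of mean $\eta'$ and a base point $\theta^0\in[0,\eta']$.

- **Case 1: $\lim\eta'>0$.** By Lemma 2.1(1,4), there is a fixed, finitely supported $F_0$ that eventually has mean below $\eta'$ and $\mathrm{mmse}(F_0)\ge(1-\gamma)\beta(\eta')$. Obtain $F$ by shifting $F_0$ to the right by $\theta^0$.
- **Case 2: $\eta'\to0$.** Put $L'=\ln(1/\eta')$ and $\theta^0=0$. Let $F$ have mass $\rho=\eta'/\mu$ at $\mu=(1-\gamma)\sqrt{2L'}$, and the rest at $0$.

Draw $\theta_1,\dots,\theta_k$ independently from $F$. Put $z_j=s_j\theta_j$ and $p=z/\|z\|_1$, with $p=\pi$ if $z=0$. Users draw their items independently from $p$.

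Note that $\mathbb Ez_j=\pi_j$. Let $h=\max_js_j\cdot\max(\operatorname{supp}F\cup\{1\})$. In both cases, (2) and $\pi_j=O_\gamma(1/k)$ give $he^\varepsilon=o(1)$.

*Reduction to one coordinate.* Fix $j$ and reveal all $\theta_l$ with $l\ne j$. This can only reduce the Bayes risk for $p_j$. Let $z^0$ and $p^0$ be the vectors obtained by setting $\theta_j=\theta^0$. The sum $\|z^0\|_1$ has mean $1-O(h)$ and variance at most $h$, so it tends to $1$ in probability.

We claim that $I_j(p^0)\le(1+o(1))s_j^{-2}$ with probability $1-o(1)$, uniformly in $j$. For a fixed user and message, put $q^0=\sum_lp^0_lq_l\ge a$. Then
$$\|z^0\|_1(q^0-\bar q)=\sum_lz^0_l(q_l-\bar q).$$
The right side has mean $(z_j^0-\pi_j)(q_j-\bar q)$ and variance at most $h\sum_{l\ne j}\pi_l(q_l-\bar q)^2$. Restrict expectations to the event $\|z^0\|_1\ge1/2$. We get $\mathbb E(q^0-\bar q)^2\le4h\operatorname{Var}_{l\sim\pi}(q_l)$. By (9),
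$$\mathbb E\sum_i\int\frac{(q^0-\bar q)^2}{q^0}\le\frac{4he^\varepsilon}{s_*^2}=o(s_j^{-2}),$$
$$\mathbb E\Big|\frac{\bar q}{q^0}-1\Big|\le\mathbb E\frac{|q^0-\bar q|}{\bar q}+\mathbb E\frac{(q^0-\bar q)^2}{a\bar q}\le2\sqrt{he^\varepsilon}+4he^\varepsilon.$$
By Markov's inequality, with probability $1-o(1)$ the first sum is $o(s_j^{-2})$ and $\sum_i\int(q_j-\bar q)^2/q^0\le(1+o(1))I_j(\pi)$. The claim follows by applying Minkowski's inequality to $I_j(p^0)=\sum_i\int(q_j-q^0)^2/q^0$.

Fix revealed values for which the claim holds and $\|z^0\|_1=1+o(1)$. Write $t=\theta_j-\theta^0$. Then
$$p=(1-s_jt')p^0+s_jt'\mathbf e_j,\qquad t'=\frac{t}{\|z^0\|_1+s_jt}=(1+o(1))t.$$
As $p_j^0=o(1)$, the Bayes risk for $p_j$ is $(1-o(1))s_j^2$ times that for $t'$.

The likelihood ratio against $t=0$ is $\mathcal L_t=\prod_i(1+t'\xi_i)$, where $\xi_i=s_j(q_j/q^0-1)$ is evaluated at user $i$'s message. Under $t=0$, the $\xi_i$ are independent and centered, and $J=\sum_i\mathbb E\xi_i^2\le1+o(1)$. Both $|\xi_i|$ and $|t'\xi_i|$ are $O(he^\varepsilon)=o(1)$.

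We now show that the Bayes risk for $t'$ is at least $(1-\gamma-o(1))\beta(\eta')$. The argument applies to every sequence of coordinates and of such revealed values, so the bound is uniform.

In Case 1, pass to a subsequence with $J\to J_0\le1$. Then $\sum_i\xi_i$ converges in law to $\sqrt{J_0}G$, and $\sum_i\xi_i^2\to J_0$ in probability. So the finitely many $\ln\mathcal L_t$ converge jointly to $t\sqrt{J_0}G-t^2J_0/2$. The Bayes risk is
$$\mathbb E_{t=0}\Big[\min_u\sum_tF_0(t)\,\mathcal L_t\,(u-t')^2\Big].$$
By Fatou's lemma, its lower limit is at least the Bayes risk for observing $\sqrt{J_0}\,t+G$. Since $J_0\le1$, this is at least $\mathrm{mmse}(F_0)$.

In Case 2, Taylor expansion shows that under $t=\mu$, the variable $\ln\mathcal L_\mu$ has mean at most $(1+o(1))(1-\gamma)^2L'$ and variance $O(L')$. As $\rho\le e^{-L'}$, Chebyshev's inequality gives $\rho\mathcal L_\mu\to0$ in probability. The bound follows from (5) and Lemma 2.1(2).

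*Summation.* The total Bayes risk for $p$ is at least $(1-\gamma-o(1))\,k\bar s^2\beta(1/(k\bar s))$. By concavity of $\beta$, the function $s^2\beta(1/(ks))$ is nondecreasing in $s$. So the risk is at least $(1-O(\gamma)-o(1))\,ks_*^2\beta(\eta)$.

Apply this to the estimator $\tilde x/n$. We have $\mathbb E\|x-np\|^2\le n$, whereas
$$k\sigma^2\beta(\eta)\ge\beta(1)\min\{k\sigma^2,n\sigma\}=\omega(n).$$
The triangle inequality in $L^2$ gives $\mathbb E\|\tilde x-x\|^2\ge(1-O(\gamma)-o(1))\,k\sigma^2\beta(\eta)$ on average over inputs, and hence on some input. ∎
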